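\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{\bf A Short Proof of the Limit Theorem for the Covering Delaunay Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of the Delaunay triangulation learner (DTL) of Liu and Yin rests on a limit theorem for the average edge length of the simplex that covers a test point. We prove this theorem from the volume of a cone and dominated convergence, using no limit theorem for random graphs. The limiting constant turns out to depend on the dimension alone, and we compute it in closed form.
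\end{abstract}

\noindent{KEY WORDS:} Boundary effect, Delaunay triangulation, Dominated convergence, Nonparametric regression, Random simplex.

\section{Introduction}

The DTL predicts the response at a test point $\bX$ by interpolating on the Delaunay simplex that contains $\bX$, so its behavior is governed by the size of that simplex. Let $T(\bX)$ be the average length of its edges. For $n$ samples from a positive continuous density $f$ on $[0,1]^p$, the main asymptotic result of \citet[Theorem 2]{LY} is
\[
n^{1/p}\,\E T(\bX)\rightarrow\beta\int_{[0,1]^p}f(\bx)^{(p-1)/p}\,d\bx ,
\]
with $\beta>0$ allowed to depend on $p$ and $f$. Their analyses of regression, classification and approximation error all invoke it. Their argument combines sharp nearest neighbor asymptotics with a law of large numbers for the Delaunay graph.

We prove the theorem under the same hypotheses from three observations:
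\begin{itemize}
\item[(1)] The covering simplex has an explicit density, which converges pointwise after rescaling by $n^{1/p}$.
\item[(2)] Since $T\le\sqrt p$, a boundary layer of width $\varepsilon n^{-1/p}$ contributes only $O(\varepsilon)$ to $n^{1/p}\E T(\bX)$, whatever the triangulation looks like there.
\item[(3)] Away from this layer, a long simplex forces a long empty cone inside the cube. This gives an integrable bound on the density in (1).
\end{itemize}
The whole proof is in Section \ref{sec:main}. Sections \ref{sec:const} and \ref{sec:general} evaluate the constant and discuss statistical consequences, and the proof does not depend on them.

\section{Delaunay Triangulation}\label{sec:DT}

Let $p\ge2$ and $K=[0,1]^p$. Throughout, $\bX,\bX_1,\ldots,\bX_n$ are independent points of $K$ with a common law $\mu$. Its density $f$ is continuous on $K$ and satisfies $0<a\le f\le b<\infty$ there, and we set $f=0$ outside $K$. We write $|\cdot|$ for volume, $V_p$ for the volume of the unit $p$-ball, $I(\cdot)$ for an indicator, and $\HH_n$ for the convex hull of $\bX_1,\ldots,\bX_n$.

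\begin{definition}
A simplex spanned by $p+1$ of the points $\bX_1,\ldots,\bX_n$ is a Delaunay simplex if its circumscribed ball contains none of the remaining $n-p-1$ points.
\end{definition}

Almost surely the Delaunay simplices have disjoint interiors and their union is $\HH_n$ \citep{Del}. This fact is needed to state the theorem, and it is all we use about the triangulation. A fixed $\bx$ almost surely avoids every hyperplane spanned by sample points. Hence, if $\bx\in\HH_n$, it is interior to exactly one Delaunay simplex, its \emph{covering simplex}.

\begin{definition}
For $\bx\in\HH_n$, $T(\bx)$ is the mean of the $\binom{p+1}{2}$ edge lengths of the covering simplex. For $\bx\notin\HH_n$, $T(\bx)$ is the distance from $\bx$ to the nearest of $\bX_1,\ldots,\bX_n$.
\end{definition}

There are several established ways to study random Delaunay triangulations. \citet{Dwy} counts simplices by integrating the probability that a circumscribed ball is empty, as \citet{RS} and \citet{Efr} did with half-spaces for convex hulls. Observation (1) is this classical device. For a Poisson process, the simplex covering a point is the volume-weighted typical simplex, whose law is known \citep{SW,GT}. \citet{PY} obtain general laws of large numbers by coupling the sample with a Poisson process. In the cube, \citet{HH} bound the number of simplices by treating separately an inner cube and a boundary layer of width of order $(\log n/n)^{1/p}$. We make the same kind of split, with a layer thin enough to be discarded.

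\section{Delaunay Triangulation Learner}

Suppose that $(\bX,y),(\bX_1,y_1),\ldots,(\bX_n,y_n)$ are i.i.d. For $\bx\in\HH_n$, let $\lambda_0(\bx),\ldots,\lambda_p(\bx)$ be the barycentric coordinates of $\bx$ in its covering simplex, and let $y_{[0]},\ldots,y_{[p]}$ be the responses at the vertices. The unregularized DTL is
\[
\hat F_D(\bx)=\sum_{j=0}^p\lambda_j(\bx)\,y_{[j]} .
\]
Outside $\HH_n$ it returns the response of the nearest sample point. Inside $\HH_n$ it coincides with the simplicial interpolation rule studied by \citet{BHM}.

\section{Theoretical Properties}

\subsection{Geometrical Asymptotic Properties}\label{sec:main}

Put $h=n^{-1/p}$ and $K_\delta=[\delta,1-\delta]^p$.

\begin{lemma}\label{lem:cone}
Let $B$ be a closed ball containing points $\bx\in K_\delta$ and $\bv\in K$ with $\|\bv-\bx\|\ge\delta>0$. Then
\[
|B\cap K|\ge c_p\,\delta^{p-1}\|\bv-\bx\|,\qquad c_p=\frac{V_{p-1}}{p\,2^p}.
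\]
\end{lemma}

\begin{proof}
The diameter of $B$ is at least $\delta$. Shrink $B$ toward $\bx$ to a ball $B'\subseteq B$ of diameter $\delta$. Since $B'$ contains $\bx$, it lies in $K$, and its center $\bz$ satisfies $\|\bv-\bz\|\ge\|\bv-\bx\|-\delta/2\ge\|\bv-\bx\|/2$. Take the cone with apex $\bv$ whose base is the central section of $B'$ orthogonal to $\bv-\bz$. It lies in the convex set $B\cap K$ and has volume $V_{p-1}(\delta/2)^{p-1}\|\bv-\bz\|/p$.
\end{proof}

\begin{lemma}\label{lem:out}
As $n\to\infty$, $\PP(\bX\notin\HH_n)\to0$ and $h^{-1}\E\{T(\bX)I(\bX\notin\HH_n)\}\to0$.
\end{lemma}

\begin{proof}
At an interior point $\bx$ of $K$, each of the $2^p$ open orthants has positive $\mu$-measure. With probability tending to one they all contain sample points, and then no hyperplane separates $\bx$ from $\HH_n$. Integrating over $\bx$ gives the first claim.

For $\bx\in K$ and $0<r\le\sqrt p$, the cube $\bx+(r/\sqrt p)(K-\bx)$ lies in $K$ and within distance $r$ of $\bx$. So the nearest neighbor distance exceeds $r$ with probability at most $\exp\{-na(r/\sqrt p)^p\}$, a bound that is trivially true for $r>\sqrt p$. Taking $r=th$ and using dominated convergence,
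\[
h^{-1}\E\{T(\bX)I(\bX\notin\HH_n)\}\le\int_0^\infty\min\Big\{\PP(\bX\notin\HH_n),\,e^{-a(t/\sqrt p)^p}\Big\}\,dt\rightarrow0 .\qedhere
\]
\end{proof}

Let $\Omega$ be the nonempty open set of tuples $\bu=(\bu_0,\ldots,\bu_p)\in(\R^p)^{p+1}$ that span a simplex with the origin in its interior. Write $\ell(\bu)$ for the average edge length of this simplex and $B(\bu)$ for its closed circumscribed ball.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:DT},
\[
\lim_{n\to\infty}n^{1/p}\,\E T(\bX)=\beta_p\int_{K}f(\bx)^{(p-1)/p}\,d\bx ,
\]
where
\begin{equation}\label{eq:beta}
\beta_p=\frac1{(p+1)!}\int_\Omega\ell(\bu)\,e^{-|B(\bu)|}\,d\bu\ \in(0,\infty).
\end{equation}
\end{theorem}

We write the contribution of the convex hull as an integral, pass to the limit outside a thin layer, and then discard the layer.

\begin{proof}
Let $n\ge2(p+1)$ and fix $\bx\in K$. Choose $p+1$ sample points and write them as $\bx+h\bu_0,\ldots,\bx+h\bu_p$, a substitution with Jacobian $n^{-(p+1)}$. They span the covering simplex of $\bx$ exactly when $\bu\in\Omega$ and the other points avoid $\bx+hB(\bu)$. Summing over the choices gives
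\begin{equation}\label{eq:exact}
h^{-1}\E\{T(\bx)I(\bx\in\HH_n)\}=\int_\Omega g_n(\bx,\bu)\,d\bu ,
\end{equation}
where
\[
g_n(\bx,\bu)=\frac{\binom n{p+1}}{n^{p+1}}\;\ell(\bu)\,\big\{1-\mu(\bx+hB(\bu))\big\}^{n-p-1}\prod_{i=0}^pf(\bx+h\bu_i).
\]
For $\bx$ interior to $K$, continuity of $f$ gives $n\mu(\bx+hB(\bu))\to f(\bx)|B(\bu)|$, so
\[
g_n(\bx,\bu)\rightarrow g(\bx,\bu)=\frac{f(\bx)^{p+1}}{(p+1)!}\,\ell(\bu)\,e^{-f(\bx)|B(\bu)|}.
\]
Rescaling $\bu$ by $f(\bx)^{1/p}$ shows that $\int_\Omega g(\bx,\bu)\,d\bu=\beta_pf(\bx)^{-1/p}$.

Fix $\varepsilon\in(0,1/2)$, let $\bx\in K_{\varepsilon h}$, and put $\rho=\max_i\|\bu_i\|$. If $g_n(\bx,\bu)\ne0$, all the vertices $\bx+h\bu_i$ lie in $K$. If also $\rho\ge\varepsilon$, apply Lemma \ref{lem:cone} with $\delta=\varepsilon h$ and $\bv$ a vertex farthest from $\bx$:
\[
\mu(\bx+hB(\bu))\ge ac_p(\varepsilon h)^{p-1}h\rho=ac_p\varepsilon^{p-1}\rho/n .
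\]
As $\ell(\bu)\le2\rho$ and $n-p-1\ge n/2$, it follows that
\[
g_n(\bx,\bu)\le2b^{p+1}\rho\,\exp\big\{-\tfrac12ac_p\varepsilon^{p-1}(\rho-\varepsilon)\big\}.
\]
This also holds for $\rho<\varepsilon$, where the exponential exceeds one. The right side does not depend on $n$ or $\bx$ and is integrable over $(\R^p)^{p+1}$. Thus $\beta_p$, which is clearly positive, is finite. By (\ref{eq:exact}) and dominated convergence applied to $I(\bx\in K_{\varepsilon h})f(\bx)g_n(\bx,\bu)$ on $K\times\Omega$,
\[
h^{-1}\E\{T(\bX)I(\bX\in\HH_n\cap K_{\varepsilon h})\}\rightarrow\beta_p\int_Kf(\bx)^{1-1/p}\,d\bx .
\]

Finally, $T\le\sqrt p$ and $\mu(K\setminus K_{\varepsilon h})\le2pb\varepsilon h$. Together with Lemma \ref{lem:out}, this gives
\[
\limsup_{n\to\infty}\Big|h^{-1}\E T(\bX)-\beta_p\int_Kf(\bx)^{1-1/p}\,d\bx\Big|\le2bp^{3/2}\varepsilon .
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:diam}
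Let $D_n$ be the diameter of the covering simplex of $\bX$ if $\bX\in\HH_n$, and the nearest neighbor distance otherwise. Then $\E D_n=O(n^{-1/p})$. In particular, the sample points used to predict at $\bX$ converge to $\bX$ in probability.
\end{corollary}

\begin{proof}
We have $D_n\le\binom{p+1}2T(\bX)$, and those points are within $D_n$ of $\bX$.
\end{proof}

\subsection{The Limiting Constant}\label{sec:const}

\citet{LY} leave the constant unspecified. It can be evaluated by the change of variables that is standard for Poisson--Delaunay simplices; compare \citet[Theorem 2.3]{GT}.

\begin{proposition}\label{prop:const}
For $p\ge2$,
\[
\beta_p=\frac{8(p^2+p+1)}{(2p+1)\,(p+1)!}\cdot\frac{\Gamma(p+1+\frac1p)}{V_p^{1/p}}\cdot\frac{\Gamma(\frac p2+1)\,\Gamma(p-1)}{\Gamma(\frac{p-1}2)\,\Gamma(p+\frac12)} .
\]
In particular, $\beta_2=14/(3\pi)$.
\end{proposition}

\begin{proof}
Let $\bU_0,\ldots,\bU_p$ be independent and uniform on the unit sphere, and let $\Delta$ be the volume of their convex hull. The spherical Blaschke--Petkantschin formula \citep[Theorem 7.3.1]{SW} states that, for measurable $F\ge0$ on $(\R^p)^{p+1}$,
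\[
\int F\,d\bu=p!\,(pV_p)^{p+1}\int_0^\infty\!\!\int_{\R^p}r^{p^2-1}\,\E\{\Delta\,F(\bz+r\bU_0,\ldots,\bz+r\bU_p)\}\,d\bz\,dr .
\]
Apply it to (\ref{eq:beta}). The centers $\bz$ for which the simplex contains the origin fill a set of volume $r^p\Delta$. Integrating $r^{p^2+p}e^{-V_pr^p}$ and using the symmetry between edges, we get
\[
\beta_p=\frac{p^p\,\Gamma(p+1+\frac1p)}{(p+1)V_p^{1/p}}\;\E\{\Delta^2\,\|\bU_0-\bU_1\|\}.
\]
Put $s=\|\bU_0-\bU_1\|^2/4$, which has the ${\rm Beta}(\frac{p-1}2,\frac{p-1}2)$ law. The vectors $\bW_i=(1,\sqrt p\,\bU_i)\in\R^{p+1}$ have identity second moment matrix, and $\det(\bW_0,\ldots,\bW_p)^2=p!^2p^p\Delta^2$. This squared determinant is a product of two factors. One is the Gram determinant of $\bW_0,\bW_1$, namely
\[
(p+1)^2-(p+1-2ps)^2=4ps(p+1-ps).
\]
The other is the squared determinant of the projections of $\bW_2,\ldots,\bW_p$ onto $\{\bW_0,\bW_1\}^\perp$. Given $\bU_0,\bU_1$, these projections are independent with identity second moment matrix, so expanding over permutations shows that this factor has conditional mean $(p-1)!$. Hence
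\[
\beta_p=\frac{8\,\Gamma(p+1+\frac1p)}{(p+1)!\,V_p^{1/p}}\;\E\{s^{3/2}(p+1-ps)\}.
\]
It remains to insert the beta moments
\[
\E s^{3/2}=\frac{\Gamma(\frac p2+1)\,\Gamma(p-1)}{\Gamma(\frac{p-1}2)\,\Gamma(p+\frac12)},\qquad\E s^{5/2}=\frac{p+2}{2p+1}\,\E s^{3/2}.\qedhere
\]
\end{proof}

\subsection{Statistical Consequences}\label{sec:general}

\subsubsection*{Regression}

Theorem 3 of \citet{LY} asserts that $\E|\hat F_D(\bX)-\psi(\bX)|^2$ tends to the minimal $L_2$ risk $L^*$, where $\psi(\bx)=\E(y\mid\bX=\bx)$. This is false as stated. Take $f=1$ and let $y$ be a fair random sign independent of $\bX$, so that $\psi=0$ and $L^*=1$. Given $\bX\in\HH_n$, the barycentric coordinates are uniform on the standard simplex, and $\sum_j\lambda_j^2$ has mean $2/(p+2)$. By Lemma \ref{lem:out},
\[
\E|\hat F_D(\bX)-\psi(\bX)|^2=\frac2{p+2}\,\PP(\bX\in\HH_n)+\PP(\bX\notin\HH_n)\rightarrow\frac2{p+2},
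\]
which is neither $L^*$ nor zero. The factor $2/(p+2)$ is due to \citet[Theorem 3.2]{BHM}.

\subsubsection*{Classification}

The bound in Theorem 4 of \citet{LY}, an analogue of that of \citet{CH}, does follow from Corollary \ref{cor:diam}. The extra ingredient is the weighted Erd\H{o}s--Ko--Rado inequality. We include its known proof by Katona's circle method \citep{DF,Fil}.

\begin{theorem}
In the setting of Section \ref{sec:DT}, let $y\in\{0,1\}$, let $\psi(\bx)=\PP(y=1\mid\bX=\bx)$ be continuous on $K$, and let $R_B$ be the Bayes risk. Then $R=\lim_n\PP\{y\ne I(\hat F_D(\bX)>1/2)\}$ exists and $R_B\le R\le2R_B(1-R_B)$.
\end{theorem}

\begin{proof}
For independent Bernoulli variables $\xi,\xi_0,\ldots,\xi_p$ with means $q,q_0,\ldots,q_p$, and $\lambda$ in the standard simplex, put
\[
G(\lambda;q,q_0,\ldots,q_p)=\PP\Big\{\xi\ne I\Big(\sum_j\lambda_j\xi_j>1/2\Big)\Big\}.
\]
This is $1$-Lipschitz in each mean. Let $e(q)$ be the average of $G(\lambda;q,\ldots,q)$ over uniform $\lambda$. Given $\bX_1,\ldots,\bX_n$, a Delaunay simplex $S$ with vertices $\bv_0,\ldots,\bv_p$ contributes
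\[
\int_Sf(\bx)\,G\big(\lambda(\bx);\psi(\bx),\psi(\bv_0),\ldots,\psi(\bv_p)\big)\,d\bx
\]
to the risk. By uniform continuity of $f$ and $\psi$, both this integral and $\int_Sf\,e(\psi)\,d\bx$ are within $|S|\,\omega({\rm diam}\,S)$ of $|S|f(\bv_0)e(\psi(\bv_0))$, where $\omega$ is a bounded nondecreasing function with $\omega(0+)=0$. The sum of these errors over $S$ has expectation at most $\E\,\omega(D_n)/a$, which tends to zero by Corollary \ref{cor:diam}. With Lemma \ref{lem:out}, we obtain $R=\E\,e(\psi(\bX))$.

Now let all the means equal $q\le1/2$. Then $G=q+(1-2q)\theta$, where $\theta=\PP(\sum_j\lambda_j\xi_j>1/2)$. To bound $\theta$, place the masses $\lambda_j$ at independent uniform points of a circle of length one. Call $t$ heavy if the arc $[t,t+q)$ carries mass greater than $1/2$. Each $t$ is heavy with probability $\theta$, and the arcs of any two heavy points meet. So if $t_0$ is heavy, all heavy points lie in $(t_0-q,t_0+q)$, and for $t\in(t_0-q,t_0)$ at most one of $t$ and $t+q$ is heavy. The heavy set therefore has length at most $q$, whence $\theta\le q$.

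Ties have probability zero for uniform $\lambda$, so $e(q)=e(1-q)$. Thus $m\le e(q)\le2m(1-m)$ for all $q\in[0,1]$, where $m=\min(q,1-q)$. Take $q=\psi(\bX)$, for which $\E m=R_B$, and apply Jensen's inequality.
\end{proof}

\section{Comparisons of Proofs}

We are not aware of an argument for Theorem \ref{thm:main} other than that of \citet{LY}. Outside the convex hull, they use a packing inequality and Cauchy--Schwarz. For $p>2$ they also derive the exact asymptotics of the second moment of the nearest neighbor distance, through Lebesgue differentiation, two applications of Fatou's lemma and a truncation. Lemma \ref{lem:out} replaces these steps by one tail bound, valid in every dimension.

Inside the convex hull, they appeal to the law of large numbers of \citet{JY} for the total edge length of the Delaunay graph. We use only the identity (\ref{eq:exact}) and Lemma \ref{lem:cone}. This also closes a gap. Their reduction to total edge length gives every simplex the same chance of covering $\bX$, whereas large simplices are hit more often. The difference persists in the limit. At unit intensity in the plane, equal weights give the typical edge length $32/(9\pi)\approx1.13$ \citep{Mil}, while Proposition \ref{prop:const} gives $14/(3\pi)\approx1.49$.

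One could instead try to apply the general theory of \citet{PY} to a volume-weighted functional. That route needs their coupling theorem, a proof of stabilization, and a moment bound that accounts for the long simplices near the boundary. None of these is needed here.

\section{Discussion}

The proof is short because of the width chosen for the boundary layer. At width $\varepsilon n^{-1/p}$, the trivial bound on $T$ disposes of the layer, and outside it a cone of that width already has enough volume to give exponential decay. The argument yields no rate of convergence. It is also specific to moments of order at most one, since the trivial bound no longer makes the layer negligible for $n^{k/p}\E T(\bX)^k$ with $k>1$. Such moments call for a closer study of the boundary.

\begin{thebibliography}{99}

\bibitem[Belkin et al.(2018)]{BHM} Belkin, M., Hsu, D. and Mitra, P. (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161.

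\bibitem[Cover and Hart(1967)]{CH} Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory} 13, 21--27.

\bibitem[Delaunay(1934)]{Del} Delaunay, B. (1934). Sur la sph\`ere vide. \emph{Bull. Acad. Sci. URSS}, no. 6, 793--800.

\bibitem[Dinur and Friedgut(2006)]{DF} Dinur, I. and Friedgut, E. (2006). Proof of an intersection theorem via graph homomorphisms. \emph{Electron. J. Combin.} 13, N6.

\bibitem[Dwyer(1991)]{Dwy} Dwyer, R. A. (1991). Higher-dimensional Voronoi diagrams in linear expected time. \emph{Discrete Comput. Geom.} 6, 343--367.

\bibitem[Efron(1965)]{Efr} Efron, B. (1965). The convex hull of a random set of points. \emph{Biometrika} 52, 331--343.

\bibitem[Filmus(2010)]{Fil} Filmus, Y. (2010). Erd\H{o}s--Ko--Rado for $\mu_p$ using Katona's circle method. Manuscript.

\bibitem[Gusakova and Th\"ale(2021)]{GT} Gusakova, A. and Th\"ale, C. (2021). The volume of simplices in high-dimensional Poisson--Delaunay tessellations. \emph{Ann. H. Lebesgue} 4, 121--153.

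\bibitem[Har-Peled and Harb(2022)]{HH} Har-Peled, S. and Harb, E. (2022). Revisiting random points: combinatorial complexity and algorithms. arXiv:2208.03829.

\bibitem[Jim\'enez and Yukich(2002)]{JY} Jim\'enez, R. and Yukich, J. E. (2002). Strong laws for Euclidean graphs with general edge weights. \emph{Statist. Probab. Lett.} 56, 251--259.

\bibitem[Liu and Yin(2019)]{LY} Liu, Y. and Yin, G. (2019). Nonparametric functional approximation with Delaunay triangulation. arXiv:1906.00350.

\bibitem[Miles(1970)]{Mil} Miles, R. E. (1970). On the homogeneous planar Poisson point process. \emph{Math. Biosci.} 6, 85--127.

\bibitem[Penrose and Yukich(2003)]{PY} Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.} 13, 277--303.

\bibitem[R\'enyi and Sulanke(1963)]{RS} R\'enyi, A. and Sulanke, R. (1963). \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrsch. Verw. Gebiete} 2, 75--84.

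\bibitem[Schneider and Weil(2008)]{SW} Schneider, R. and Weil, W. (2008). \emph{Stochastic and Integral Geometry}. Springer, Berlin.

\end{thebibliography}

\end{document}
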